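# Almost Optimal Channel Sensing Orders under Arbitrary Primary Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cognitive radio senses up to $K$ of $N$ channels in a chosen order and transmits on the first idle one. The best order is easy to learn when channels are independent. Without independence, existing policies either need exponentially many slots or guarantee only a constant fraction of the optimal throughput. In this work, channel states may be arbitrarily dependent across both frequency and time. We prove that any fixed regret per slot is reached after polynomially many slots whenever a constant fraction of the channels can be sensed in one slot. For all $K$ and all non-increasing rewards, we prove that $\exp(\tilde O(N^{1/5}))$ slots suffice. The main tool is a certified form of virtual sampling, in which a small set of probes bounds the optimal throughput under every traffic law. As a consequence, maximum coverage can be approximated within $1-\epsilon$ using $\exp(\tilde O(N^{1/5}))$ value queries, and polynomially many when $K=\Omega(N)$. General submodular functions need exponentially many. Our bounds count slots and queries, not computation.

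**Index Terms**—cognitive radio networks, sequential sensing and accessing, correlated channels, cascading bandits, maximum coverage.

## 1 Introduction

A secondary user must find an idle channel before it transmits. Every sensing step shortens the transmission, so throughput depends on the sensing order. The user has to learn this order from censored feedback, since it sees nothing beyond the first idle channel.

Li et al. [1] formulated this task as the *sequencing multi-armed bandit problem* and studied two kinds of policy. Treating every order as an arm costs a factor of order $N^K$. Their *virtual sampling*, which updates unplayed orders from the outcome of a played one, leaves the cost exponential. Their SCB policy has polynomial regret, because it computes the reward of an order from the idle probabilities of single channels.

That computation requires independent channels. In practice, one primary transmitter may occupy several channels, and its traffic changes over time. Two channels that are often idle may then be idle in exactly the same slots. For dependent channels, online greedy policies guarantee a fraction $1-1/e$ of the optimum [2], [3], while identifying the best set exactly can require on the order of $\binom NK$ slots [4].

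This leaves open the question behind virtual sampling: *without a model of the traffic, how much must really be sensed to do almost as well as the best order?* The best general bound that we know to follow from published work comes from approximate inclusion–exclusion [5]. It is $\exp(\tilde O(\sqrt K))$, which is $\exp(\tilde O(\sqrt N))$ in the worst case. Throughout, $\tilde O$ hides powers of $\log N$ at fixed accuracy.

This paper makes two contributions.

Firstly, we show that polynomially many slots suffice at any fixed accuracy when $K=\Omega(N)$ (Theorem 1). This is the regime of the TV-band example in [1], where a slot is long enough to scan the band. It is also where the earlier bounds are largest.

Secondly, we show that $\exp(\tilde O(N^{1/5}))$ slots suffice for every $K$ (Theorem 2). The key step assigns each order a sampling distribution with a short description. After a few channels drawn from this distribution are inserted into the order, its strong dependencies are confined to small sets of channels.

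Section 2 gives the model. Section 3 presents the policy and its analysis, and Section 4 compares the bounds and treats maximum coverage. Section 5 reviews related work, and Section 6 concludes.

## 2 System Model and Problem Formulation

The channel set is $[N]=\{1,\ldots,N\}$, with $N\ge2$. Let $A_j\subseteq[N]$ be the set of idle channels in slot $j$. The sequence $A_1,\ldots,A_L$ is arbitrary but does not react to the user. The horizon $L$ is known.

In each slot the user chooses an order $\Phi$ of $K\le N$ distinct channels. It observes the position of the first idle channel, or that there is none. Stopping at step $k$ earns $r_k$, where
$$1\ge r_1\ge\cdots\ge r_K\ge r_{K+1}=0,$$
and finding no idle channel earns zero. The *linear* reward of [1] is $r_k=1-k\alpha$, with $K\alpha\le1$. The *flat* reward is $r_k=1$ for $k\le K$. We may also use sequences with repeated channels, because deleting the repetitions and padding at the end never lowers the reward.

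For sets of channels $S$ and $U$, define the busy and idle indicators
$$B_S(A)=\mathbf 1\{A\cap S=\emptyset\},\qquad I_U(A)=\mathbf 1\{U\subseteq A\}.$$
For a law $D$ of the idle set, let $g_D(S)=E_DB_S$. Write $\Phi_k$ for the set of the first $k$ channels of $\Phi$. The expected reward of $\Phi$ is
$$\mu_D(\Phi)=\sum_{k=1}^K(r_k-r_{k+1})\bigl(1-g_D(\Phi_k)\bigr),\tag{1}$$
and $\mu^*(D)$ denotes its maximum over orders.

Let $\mathrm{OPT}$ be the total reward of the best fixed order on $A_1,\ldots,A_L$, and let $\mathrm{REW}$ be the expected total reward of the policy. The *regret* is $\mathrm{OPT}-\mathrm{REW}$. If the slots are i.i.d. with law $D$, then $E[\mathrm{OPT}]\ge L\mu^*(D)$, so our bounds also apply to the regret defined in [1]. The symbol $C$ and all implied constants are absolute.

## 3 Almost Optimal Sensing under Arbitrary Traffic

We first reduce learning to the construction of small sets of probes, called designs. A simple design then gives the polynomial bound, and two further designs give the general bound.

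### 3.1 Certified Virtual Sampling

#### 3.1.1 Designs

To *probe* a set $T$ with $|T|\le K$ is to play an order that begins with $T$. The feedback reveals $B_T(A_j)$.

Fix $\eta,\xi\in(0,1/4]$ and an integer $1\le\kappa\le K$. Let $D_0$ be a known reference law, with expectation $E_0$ and $g_0=g_{D_0}$.

*Definition:* A *$\kappa$-design* for $D_0$ is a nonnegative measure $\nu$ on the sets of at most $\kappa$ channels with the following property. For every $Q$ with $|Q|\le\kappa$, there is a random set $R$ with $|R|\le\eta\kappa$ such that every $S\subseteq Q$ has a function
$$\ell_S=\sum_Ta_TB_T,\qquad |a_T|\le\nu(T),$$
satisfying
$$\ell_S(A)\le B_S(A)\ \text{ for all }A,\qquad E_0\ell_S\ge E_R\,g_0(R\cup S)-\xi.\tag{2}$$

The first inequality in (2) is pointwise, so it holds under every law $D$. Therefore
$$g_D(S)\ge E_R\,g_0(R\cup S)-\xi-d_\nu(D),\tag{3}$$
where $d_\nu(D)=\sum_T\nu(T)\,|g_D(T)-g_0(T)|$. Thus agreement with $D_0$ on the probes constrains every set $S$, including those never sensed.

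Let $W(\kappa)$ denote a bound on the total mass of a design that is achievable for every $D_0$. The *trivial design* takes $R=\emptyset$ and $\ell_S=B_S$, and has mass at most $(N+1)^\kappa$.

We bound masses by the following *counting rule*. Say that a function has *cost* at most $c$ if it equals $\sum_Ta_TB_T$ with $|T|\le\kappa$ and $\sum_T|a_T|\le c$. Suppose all the $\ell_S$ are combinations of the same $W_1$ functions, each of cost at most $W_2$, with coefficients of magnitude at most $W_3$. Summing the absolute coefficients of these functions gives a design of mass at most $W_1W_2W_3$.

Since $B_TB_{T'}=B_{T\cup T'}$, multiplying functions at most multiplies their costs and adds their probe sizes. In particular, $I_U=\prod_{c\in U}(1-B_{\{c\}})$ has cost at most $2^{|U|}$.

#### 3.1.2 Algorithm Description

Fix $1\le k_0\le K$. We use the scales $\kappa_i=\min(2^i,K)$, for $0\le i\le\lceil\log_2K\rceil$, that satisfy $\kappa_i\ge k_0$. Let $W$ be the sum of $W(\kappa_i)$ over these scales. Fig. 1 gives a policy for a known prior on the traffic sequence. The minimax theorem will remove the prior, as in [6]–[8].

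> **Certified Virtual Sampling**
>
> 1: **for** $j=1$ to $L$ **do**
> 2: Let $D_0$ be the law of $A_j$ given the history.
> 3: Let $\nu$ be the sum of the designs for $D_0$ over all scales used.
> 4: With probability $\xi$, probe a set drawn in proportion to $\nu$.
> 5: Otherwise, play an order that is optimal for $D_0$.
> 6: **end for**

Fig. 1. The policy for a given prior.

*Lemma 1:* If $L\ge W^2K\ln N/\xi^3$, there is a randomized policy that satisfies, on every sequence,
$$\mathrm{REW}\ge(1-4\eta)\,\mathrm{OPT}-(3\xi+r_1-r_{k_0})L.$$

*Proof:* We first show that every law $D$ satisfies
$$(1-4\eta)\mu^*(D)\le\mu^*(D_0)+\xi+r_1-r_{k_0}+d_\nu(D).\tag{4}$$

Let $\Phi$ be optimal for $D$. Let $R_i$ be the random set that the design at scale $\kappa_i$ assigns to $Q=\Phi_{\kappa_i}$. It is empty for $i\le1$. For $i\ge2$, write its members over uniformly random distinct positions of $\Phi$ in $(2^{i-2},2^{i-1}]$, and call the resulting sequence $\Phi'$. Given the sets $R_i$, each position is overwritten with probability at most $4\eta$.

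Take $k\ge k_0$ and $i=\lceil\log_2k\rceil$. The set $\Phi'_k$ contains $R_i$, and it keeps each member of $\Phi_k$ with probability at least $1-4\eta$. By (3),
$$
\begin{aligned}
1-E\,g_0(\Phi'_k)&\ge(1-4\eta)\bigl(1-E\,g_0(R_i\cup\Phi_k)\bigr)\\
&\ge(1-4\eta)\bigl(1-g_D(\Phi_k)\bigr)-\xi-d_\nu(D).
\end{aligned}
$$
The weights in (1) sum to at most 1, and those with $k<k_0$ sum to $r_1-r_{k_0}$. This proves (4).

Now fix a prior, run Fig. 1, and let $\Phi^*$ be the best order in hindsight. Given the history, let $D^*$ be the law of $A_j$ conditioned also on $\Phi^*$. The conditional expected reward of $\Phi^*$ is at most $E\mu^*(D^*)$. That of the policy is at least $\mu^*(D_0)-\xi$.

Let $\mathcal I_j$ be the information about $\Phi^*$ gained in slot $j$, given the history. For $T$ drawn in proportion to $\nu$, Pinsker's inequality gives
$$\mathcal I_j\ge2\xi\,E\bigl(g_{D^*}(T)-g_0(T)\bigr)^2.$$
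Hence $E\,d_\nu(D^*)\le W\sqrt{\mathcal I_j/\xi}$. The chain rule gives $\sum_jE\,\mathcal I_j\le K\ln N$. Summing (4) over the slots and applying Cauchy–Schwarz yields
$$E\bigl[(1-4\eta)\mathrm{OPT}-\mathrm{REW}\bigr]\le(2\xi+r_1-r_{k_0})L+W\sqrt{LK\ln N/\xi}.$$
The last term is at most $\xi L$.

There are finitely many sequences and finitely many deterministic policies. By the minimax theorem, one randomized policy attains this bound on every sequence. □

### 3.2 A Polynomial Bound from Random Channels

*Theorem 1:* Let the reward be linear or flat, and let $0<\epsilon\le1/2$. If
$$\ln L\ge C\,\frac NK\,\epsilon^{-2}\ln^2(1/\epsilon)\,\ln N,$$
there is a policy whose regret is at most $\epsilon L$ on every sequence.

The proof uses the Chebyshev construction of approximate inclusion–exclusion [5].

*Lemma 2:* For real $M\ge2$ and an integer $d\ge1$, there is a polynomial $p$ of degree $d$ with $p(0)=1$ and
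$$|p(m)|\le 2e^{-2d/\sqrt M}\cdot\begin{cases}1,&1\le m\le M,\\(8m/M)^d,&m>M.\end{cases}$$
For every $S$, the function $p(|A\cap S|)$ is a combination of the $I_U$ with $|U|\le d$, with coefficients of magnitude at most $(2N)^d$.

*Proof:* With $T_d$ the Chebyshev polynomial, take
$$p(m)=T_d\!\left(\frac{M+1-2m}{M-1}\right)\Big/\,T_d\!\left(\frac{M+1}{M-1}\right).$$
The denominator is at least $\frac12\bigl(\frac{\sqrt M+1}{\sqrt M-1}\bigr)^d\ge\frac12e^{2d/\sqrt M}$. The two bounds follow from $|T_d(z)|\le1$ for $|z|\le1$ and $|T_d(z)|\le(2|z|)^d$ otherwise.

All roots of $p$ are at least 1, so $|p(m)|\le N^d$ on $[0,N]$. In Newton's expansion $p(m)=\sum_ja_j\binom mj$, it follows that $|a_j|\le(2N)^d$ for $j\le\min(d,N)$. Finally, $\binom{|A\cap S|}{j}$ is the sum of $I_U$ over the $j$-subsets of $S$. □

*Proof of Theorem 1:* We claim that
$$\ln W(\kappa)=O\!\left(\frac N{\eta\kappa}\ln^2(1/\xi)\ln N\right).\tag{5}$$
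The trivial design suffices if $\eta\kappa<1$. Otherwise put
$$s=\lfloor\eta\kappa\rfloor,\qquad \beta=s/N,\qquad d=\lceil\beta^{-1}\ln^2(4/\xi)\rceil.$$
The trivial design also suffices if $\kappa<2d$, so we may assume $s+d\le\kappa$.

Let $R$ consist of $s$ independent uniform channels. Then $\omega(A)=E_RB_R(A)\le e^{-\beta|A|}$. Apply Lemma 2 with $M=3d/\beta$. Since $8ue^{-3u}\le1$ for $u\ge1$, we have $|p(m)|e^{-\beta m}\le\xi/2$ for all $m\ge1$. Hence
$$\ell_S=\omega\cdot p(|A\cap S|)-\xi/2$$
lies between $\omega B_S-\xi$ and $\omega B_S$, which gives (2). The counting rule, applied to $1$ and the functions $\omega I_U$ with $|U|\le d$, gives (5).

Now take $\eta=\xi=\epsilon/8$ and $k_0=\lceil\eta K\rceil$. Both rewards satisfy $r_1-r_{k_0}\le\eta$. The theorem follows from Lemma 1 and $\mathrm{OPT}\le L$. □

### 3.3 A Bound for Any Number of Channels

Theorem 1 weakens as $N/K$ grows. The next theorem has no restriction on this ratio.

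*Theorem 2:* Let the reward be any non-increasing sequence, and let $\epsilon,\xi\in(0,1/4]$. If
$$\ln L\ge C\min\{K^{1/3},N^{1/5}\}\,\epsilon^{-3}\ln^6(N/\xi),$$
there is a policy with $\mathrm{REW}\ge(1-\epsilon)\,\mathrm{OPT}-3\xi L$ on every sequence.

We build one design for short prefixes and another for long ones. Write $\Lambda=\ln(N/\xi)$. For a probability vector $x$ on the channels, write $x(A)=\sum_{c\in A}x_c$. Both designs need a threshold on $x(A)$ that can be measured with short probes.

*Lemma 3:* Let $\theta\ge1/2$, $0<\zeta\le1/2$ and $J=\lceil8\ln(1/\zeta)\rceil$, and suppose $\kappa\ge2048J^2\theta$. For every $x$ there is a function $\varphi_x$ with values in $[0,1]$ such that

- $\varphi_x(A)\ge1-\zeta$ if $x(A)\le\theta/(128\kappa)$;
- $\varphi_x(A)\le\zeta$ if $x(A)\ge\theta/\kappa$;
- $\varphi_x$ has cost $e^{O(J^2)}$, using probes of size at most $\kappa/4$.

*Proof:* Let $n=256J$ and $b=\lfloor32\kappa/(n^2\theta)\rfloor\ge1$. The Fejér polynomial
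$$F(z)=\frac{1-T_n(z)}{n^2(1-z)}$$
maps $[-1,1]$ into $[0,1]$ and has $F(1)=1$. It satisfies $F(z)\le2/(n^2(1-z))$. Markov's inequality for derivatives gives $F(z)\ge1-n^2(1-z)$.

Put $z=(1-x(A))^b$. In the first case $1-z\le1/(4n^2)$, so $F(z)\ge3/4$. In the second case $1-z\ge1-e^{-16/n^2}\ge8/n^2$, so $F(z)\le1/4$. Define
$$\varphi_x(A)=\Pr\{\mathrm{Bin}(J,F(z))>J/2\}.$$
Hoeffding's inequality gives the two bounds.

As a polynomial in $z$, this function has degree at most $nJ$ and is bounded by 1 on $[-1,1]$. Its Chebyshev coefficients therefore have magnitude at most 2. The absolute coefficients of $T_j$ sum to at most $3^j$, so those of our polynomial sum to $e^{O(J^2)}$. Finally, $z^j=E\,B_T(A)$, where $T$ consists of $bj\le bnJ\le\kappa/4$ independent draws from $x$. □

#### 3.3.1 A Design for Short Prefixes

Inclusion–exclusion converges quickly if, given that a few channels are idle, the expected number of further idle channels stays small. We arrange this for all but a small exceptional set of channels. Only the exceptional set needs Lemma 2.

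*Lemma 4:* $\ln W(\kappa)=O(\eta^{-3}\Lambda^6\kappa^{1/3})$.

*Proof:* Set
$$\theta=\lceil256\eta^{-1}\ln(4/\xi)\rceil,\qquad h=20\theta,\qquad \Delta=\kappa^{2/3},\qquad \zeta=\frac{\xi}{12\kappa^h}.$$
Also set $M=3h\theta\Delta$ and $d=\lceil\sqrt M\ln(2/\zeta)\rceil=O(\theta^2\Lambda\kappa^{1/3})$.

We may assume that Lemma 3 applies and that $\kappa\ge2(h+d)$. Otherwise $\kappa=O(\theta^3\Lambda^2\kappa^{1/3})$, and the trivial design suffices because $\theta=O(\Lambda/\eta)$. In particular $\eta\kappa\ge1$. Fix $Q$ with $|Q|\le\kappa$. The construction has three phases.

*Phase 1: a sampling distribution with a short description.* For a probability vector $x$, let $\sigma_x$ be the restriction of $D_0$ to $\{A:x(A)\le\theta/\kappa\}$, without normalization. For a set $U$ and each channel $c\in[N]$, define
$$y_c^U=\sigma_x(c\in A\mid U\subseteq A),\qquad v_c^U=\min\{\Delta y_c^U,1\}.$$
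Set $y^U=0$ if the conditioning event has measure zero. The restriction ensures $\sum_cx_cy_c^U\le\theta/\kappa$, and hence
$$\sum_cx_cv_c^U\le\theta\Delta/\kappa.\tag{6}$$

Start from the uniform $x$. While some $U$ with $|U|<h$ has $\sum_{c\in Q}v_c^U>3\theta\Delta$, multiply every $x_c$ by $1+v_c^U$, renormalize, and recompute $y$ and $v$.

The potential $\sum_{c\in Q}\ln x_c$ starts at or above $-\kappa\ln N$ and is never positive. By (6) and the inequality $\ln(1+v)\ge v\ln2$ on $[0,1]$, each update raises it by at least
$$3\theta\Delta\ln2-\theta\Delta\ge\theta\Delta.$$
So there are at most $\kappa\ln N/(\theta\Delta)$ updates.

An update depends on $Q$ only through the choice of $U$. As $Q$ varies, the final vector $x$ therefore ranges over a family $\mathcal X$ with
$$\ln|\mathcal X|=O\!\left(h\ln N\cdot\frac{\kappa\ln N}{\theta\Delta}\right)=O(\kappa^{1/3}\ln^2N).\tag{7}$$

For this final $x$, let $\mathcal N(U)=\{c\in Q:v_c^U=1\}$. The stopping condition gives, for all $|U|<h$,
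$$|\mathcal N(U)|\le3\theta\Delta,\qquad \sum_{c\in Q\setminus\mathcal N(U)}y_c^U\le3\theta.\tag{8}$$

Let $R$ consist of $\lfloor\eta\kappa\rfloor\ge\eta\kappa/2$ independent draws from $x$. If $x(A)>\theta/(128\kappa)$, then $E_RB_R(A)\le e^{-\eta\theta/256}\le\xi/4$. Otherwise $\varphi_x(A)\ge1-\zeta$. In both cases,
$$\varphi_x(A)\ge E_RB_R(A)-\xi/4.\tag{9}$$

*Phase 2: inclusion–exclusion outside the exceptional sets.* Fix $S\subseteq Q$ and a total order $\prec$ on $S$. We define *admissible* sequences $U$ together with sets $S(U)$. When a sequence is used as a set, it stands for its entries.

The empty sequence is admissible, with $S(\emptyset)=S$. If $U$ is admissible, $|U|<h$ and $c\in S(U)\setminus\mathcal N(U)$, then $(U,c)$ is admissible and
$$S(U,c)=\{c'\in S(U)\setminus\mathcal N(U):c'\prec c\}.$$
Splitting according to the first idle channel of $S(U)\setminus\mathcal N(U)$ gives
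$$B_{S(U)}=B_{S(U)\cap\mathcal N(U)}\Bigl(1-\sum_{c\in S(U)\setminus\mathcal N(U)}I_{\{c\}}B_{S(U,c)}\Bigr).$$

Let $Z(U)$ be the union of $S(U')\cap\mathcal N(U')$ over the initial segments $U'$ of $U$, including $\emptyset$ and $U$. Apply the identity $h$ times. Since $h$ is even, we obtain
$$0\le B_S-\sum_{|U|<h}(-1)^{|U|}I_UB_{Z(U)}\le Y:=\sum_{|U|=h}I_U,\tag{10}$$
where both sums run over admissible sequences.

To bound $Y$, consider all sequences $(c_1,\ldots,c_h)$ of distinct members of $S$ such that $c_i\notin\mathcal N(\{c_1,\ldots,c_{i-1}\})$ for each $i$. This collection does not depend on $\prec$. By (8) and the chain rule, the sum of $\sigma_x(U\subseteq A)$ over it is at most $(3\theta)^h$.

Every admissible sequence of length $h$ lies in this collection and is decreasing under $\prec$. For a uniformly random $\prec$, a given sequence is decreasing with probability $1/h!$. We can therefore fix $\prec$ so that
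$$\int Y\,d\sigma_x\le(3\theta)^h/h!\le2^{-h}\le\xi/4.$$
Where $x(A)>\theta/\kappa$, we have $\varphi_xY\le\zeta\kappa^h=\xi/12$. Hence
$$E_0[\varphi_xY]\le\xi/3.\tag{11}$$

*Phase 3: approximating the exceptional sets.* By (8), $|Z(U)|\le M$ for $|U|<h$. So the polynomial of Lemma 2 satisfies $|p(|A\cap Z(U)|)-B_{Z(U)}(A)|\le\zeta$ for every $A$. Define
$$\ell_S=\varphi_x\cdot\Bigl(\sum_{|U|<h}(-1)^{|U|}I_U\,p(|A\cap Z(U)|)-\frac\xi{12}\Bigr).$$
The sum has at most $\kappa^h$ terms, so (10) gives
$$\varphi_x\,(B_S-Y-\xi/6)\le\ell_S\le B_S.$$
With (9) and (11), this yields $E_0\ell_S\ge E_Rg_0(R\cup S)-3\xi/4$. Thus (2) holds.

Every $\ell_S$ is a combination of the functions $\varphi_xI_V$ with $x\in\mathcal X$ and $|V|\le h+d$, with coefficients of magnitude $N^{O(h+d)}$. These functions use probes of size at most $\kappa/4+h+d\le\kappa$. By (7), Lemma 3 and the counting rule, $\ln W(\kappa)=O(\theta^2\Lambda^2\kappa^{1/3})$. □

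#### 3.3.2 A Design for Long Prefixes

When $\kappa$ is large, a few random channels hit almost every large idle set. A polynomial of low degree handles the small idle sets. The difficulty is that a sharp cutoff on $|A|$ is expensive to measure. We use the cutoff only to bound a dimension, and then build the design from functions that can be probed.

*Lemma 5:* $\ln W(\kappa)=O(\eta^{-1}\Lambda^3\sqrt{N/\kappa})$.

*Proof:* Let $\delta=\xi/(20\kappa)$ and $s=\lfloor\eta\kappa\rfloor$. We may assume that $s\ge1$ and that Lemma 3 applies with $\theta=1/2$ and $\zeta=\delta$. Otherwise $\kappa=O(\eta^{-1}+\Lambda^2)$, and the trivial design suffices. All norms of functions below are those of $L_2(D_0)$.

*Phase 1: a dimension bound.* Put $M=(N/s)\ln(2/\delta^2)$. A set $A$ with $|A|>M$ avoids $s$ uniform draws with probability at most $\delta^2/2$. So we can fix a nonempty $R$ with $|R|\le s$ and
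$$D_0\{|A|>M,\ A\cap R=\emptyset\}\le\delta^2/2.$$
This $R$ serves for every $Q$.

Take $p$ from Lemma 2 with $d=\lceil\sqrt M\ln(4/\delta)\rceil$. For $T\supseteq R$, the function $B_T$ is within distance $\delta$ of
$$B_R\,\mathbf 1\{|A|\le M\}\,p(|A\cap T|).$$
These approximations lie in a common space $V$ of dimension at most $n=(N+1)^d$.

For $T\supseteq R$ with $|T|\le2\kappa$, let $F_T=\varphi_x$ with $x$ uniform on $T$. Then $|F_T-B_T|\le\delta$ pointwise, so $F_T$ is within $2\delta$ of $V$.

*Phase 2: few of the $F_T$ represent all of them.* Choose $f_1,f_2,\ldots$ among the $F_T$ for as long as possible, with each $f_j$ at distance greater than $4\delta$ from
$$\mathcal E_{j-1}=\Bigl\{\sum_{i<j}a_if_i:\|a\|_2\le2\Bigr\}.$$
Let $G_j$ be the Gram matrix of $f_1,\ldots,f_j$, and let $\lambda=4\delta^2$. The Schur complement formula gives
$$\frac{\det(G_j+\lambda I)}{\det(G_{j-1}+\lambda I)}=\lambda+\min_a\Bigl(\bigl\|f_j-\sum_{i<j}a_if_i\bigr\|^2+\lambda\|a\|_2^2\Bigr)\ge5\lambda.$$

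After $m$ choices, split $G_m$ into the Gram matrices of the projections on $V$ and on $V^\perp$. The first has rank at most $n$ and trace at most $m$. The second has trace at most $m\lambda$. For positive semidefinite matrices, $\det(I+X+X')\le\det(I+X)\det(I+X')$. With the AM–GM inequality, this gives
$$5^m\le\det(I+G_m/\lambda)\le\Bigl(1+\frac m{n\lambda}\Bigr)^n2^m.$$
If $t=m/n\ge1$, then $(5/2)^t\le1+t/\lambda\le2^t/\lambda$. So the process stops with $m=O(n\ln(1/\delta))$.

Each of our sets $T$ now has some $u_T\in\mathcal E_m$ with $\|B_T-u_T\|\le5\delta$. For $T=R$ we use $u_R=B_R$ instead.

*Phase 3: a pointwise lower bound.* Given $S$ with $|S|\le\kappa$, pass from $T_0=R$ to $T_q=R\cup S$ by adding channels $c_1,\ldots,c_q$ one at a time, where $q\le\kappa$. Put
$$e_j=B_{\{c_j\}}u_{T_{j-1}}-u_{T_j}.$$
Then
$$B_{T_j}-u_{T_j}=B_{\{c_j\}}\bigl(B_{T_{j-1}}-u_{T_{j-1}}\bigr)+e_j.$$
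This identity shows that $\|e_j\|\le10\delta$, and that $|B_{T_q}-u_{T_q}|\le\sum_j|e_j|$ pointwise. Since $|e|\le5\delta+e^2/(20\delta)$, the function
$$\ell_S=u_{T_q}-\sum_{j=1}^q\Bigl(5\delta+\frac{e_j^2}{20\delta}\Bigr)$$
satisfies $\ell_S\le B_{R\cup S}\le B_S$. Also $E_0\ell_S\ge g_0(R\cup S)-5\delta-10\kappa\delta$. Thus (2) holds.

Every $\ell_S$ is a combination of the functions $ff'$ and $ff'B_{\{c\}}$, where $f,f'\in\{1,B_R,f_1,\ldots,f_m\}$ and $c\in[N]$. The coefficients are $O(\kappa/\delta)$. These functions have cost $e^{O(\Lambda^2)}$ and use probes of size at most $\kappa/2+1\le\kappa$. The counting rule gives $\ln W(\kappa)=O(d\ln N+\Lambda^2)$, which is within the stated bound. □

#### 3.3.3 Analysis of Regret

*Proof of Theorem 2:* Take $\eta=\epsilon/4$ and $k_0=1$. At each scale $\kappa\le K$, use the better of Lemmas 4 and 5. The quantities $\kappa^{1/3}$ and $\sqrt{N/\kappa}$ are equal at $\kappa=N^{3/5}$, so their minimum is at most $\min\{K^{1/3},N^{1/5}\}$. There are $O(\ln N)$ scales, and therefore
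$$\ln W=O\bigl(\min\{K^{1/3},N^{1/5}\}\,\epsilon^{-3}\Lambda^6\bigr).$$
Lemma 1 completes the proof. □

## 4 Performance Analysis

### 4.1 Comparison of Policies

Table 1 lists the number of slots needed to come within a fixed $\epsilon$ per slot of each benchmark.

TABLE 1. Learning time at fixed accuracy

| Method | Traffic | Benchmark | Slots |
|---|---|---|---|
| SCB [1] | independent, stationary | OPT | polynomial, at fixed gaps |
| Online greedy [2], [3] | arbitrary | $(1-1/e)\,$OPT | polynomial |
| One arm per order [9] | arbitrary | OPT | $N^{O(K)}$ |
| Inclusion–exclusion [5] | arbitrary | OPT | $\exp(\tilde O(\sqrt K))$ |
| Theorem 1, for $K=\Omega(N)$ | arbitrary | OPT | polynomial |
| Theorem 2 | arbitrary | OPT | $\exp(\tilde O(\min\{K^{1/3},N^{1/5}\}))$ |

The fourth row is not stated for bandits in [5]. It follows from Lemmas 1 and 2 with $M=\max(\kappa,2)$ and $R=\emptyset$.

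### 4.2 Maximum Coverage with Value Queries

A *coverage function* $f$ assigns to $S\subseteq[N]$ the total weight of the points covered by the sets indexed by $S$. Suppose the set system is hidden and only values of $f$ can be requested.

*Corollary:* For fixed $\epsilon>0$, a randomized algorithm finds a set of size $K$ with expected value at least $1-\epsilon$ times the optimum, using $\exp(\tilde O(N^{1/5}))$ queries. If $K\ge cN$ for a fixed $c>0$, polynomially many queries suffice. Every queried set has size at most $K$, apart from one query to $f([N])$.

*Proof:* Assume $f([N])>0$. Draw a covered point with probability proportional to its weight, and let $A$ index the sets containing it. Then $1-g_D(S)=f(S)/f([N])$, and the flat reward has $\mu^*(D)\ge K/N$. The feedback for any order can be simulated from the values of its $K$ prefixes.

Run the policy of Theorem 2 with accuracy $\epsilon/4$ and $\xi=\epsilon/(6N)$, or that of Theorem 1 with accuracy $c\epsilon/2$. Return the best set played. Its value is at least the average value of the sets played, which gives the claim. □

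For general monotone submodular functions, a ratio close to 1 requires exponentially many queries even when $K=N/2$ [10], [11].

### 4.3 Limitations

The policy is obtained from a finite zero-sum game and is not computationally efficient. For the flat reward, beating $1-1/e$ is NP-hard in general even when the traffic law is given [12]. The bounds are asymptotic, and we claim no practical gain for a few dozen channels. We do not prove that the exponent $1/5$ is optimal.

## 5 Related Work

For independent channels, the model of [1] is a cascading bandit, whose regret is studied in [13]–[15]. Kaluguri and Karamchandani [16] add sensing errors while keeping independence. For dependent arms, Radlinski et al. [2] and Streeter and Golovin [3] compete with a constant fraction of the optimum, and Simchowitz et al. [4] study exact identification. Our results concern accuracies between these two.

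Several works use the structure of coverage functions. Chakrabarty and Huang [17] recover those with polynomially many points from exact queries. Feldman and Kothari [18] learn them on most inputs under the uniform distribution. Filmus et al. [11] separate coverage from submodular maximization at $K=N/2$ by a small constant, in polynomial time. For query complexity, the corollary widens this separation to any ratio below 1. Agnostic learning of conjunctions in time $\exp(\tilde O(N^{1/3}))$ [19], [20] also improves on Chebyshev approximation by restricting the distribution, but there the learner sees whole examples.

The proofs borrow several ideas. Lemma 1 uses the information-theoretic method of [6]–[8]. Describing a vector by its few updates follows the container method [21], [22] and multiplicative-weights proofs of the dense model theorem [23]. The expansion (10) is a Buchstab-type sieve, and setting aside strongly dependent neighbors is standard in Poisson approximation [24]. The determinant argument in Lemma 5 is the elliptical potential argument [25]. Turning mean-square approximations into pointwise bounds by squaring is in the spirit of Bazzi [26]. The new step is to combine these tools with a small modification of the order, so that one small design works for all orders at once.

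## 6 Conclusion

We showed that a nearly optimal sensing order can be learned with no assumption on the dependence between channels. Polynomially many slots suffice when a constant fraction of the band can be sensed, and $\exp(\tilde O(N^{1/5}))$ slots suffice in all cases. Whether polynomially many slots suffice for every $K$ remains open.
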